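\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb,enumerate}
\usepackage[round]{natbib}

\def\S{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\title{\bf Reversible Dimension Walks on Generalized Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The class $\cP(\S^d\times\R^k)$ describes the continuous positive definite kernels on the product of a sphere with a Euclidean space that are isotropic in each factor. We ask which dimension walks can be undone on the members that vanish beyond a geodesic distance $a<\pi$ and beyond a Euclidean distance $b$. We prove that an additive bijection between two such cones leaves $d$ and $a$ unchanged. Up to a constant and a dilation, it is Matheron's fractional Mont\'ee in the Euclidean variable. We then consider walks on the smooth members that enlarge no pair of ranges $(a,b)$. Such a walk can be undone by another walk between the smooth classes of bounded range if and only if, up to the same Euclidean operators, it is an iterate of the spherical turning bands operator, which lowers $d$ by two. We also determine which of these walks act frequency by frequency. The nonzero ones change $d$ by an even number.
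\end{abstract}

\section{Introduction}
\subsection{Context}
A dimension walk turns positive definite functions on one space into positive definite functions on a space of another dimension. \citet{LPP} studied such operators on the products $\S^d\times\R^k$, which they call generalized spaces. We ask which walks can be undone on compactly supported functions. The question has three sources.

a) Walks are a standard way to construct compactly supported covariance functions. A reversible walk does more than produce examples: it describes all such functions in one dimension in terms of those in another.

b) The two factors behave differently in \citet{LPP}. Under integrability conditions, the Euclidean Mont\'ee preserves positive definiteness. The spherical Mont\'ee need not, and those authors repair it by adding a function or by changing its first coefficients, which gives their \emph{quasi} Mont\'ee. One would like to know whether a better choice of operator removes the asymmetry.

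c) The operators of \citet{BzC16} change the dimension of a sphere by one. Some of them act on Gegenbauer coefficients one at a time, and another preserves spherical caps. It is natural to look for an operator that does both.

\subsection{Literature Review}
Mont\'ee and Descente on $\R^k$ are due to \citet{Matheron}. They were used for compactly supported functions by \citet{Wendland} and \citet{Gneiting}. \citet{SW} developed the operators of arbitrary real order, which preserve the radius of the support and intertwine the radial Fourier transforms of different dimensions. The reversibility of these Euclidean walks is therefore classical.

On spheres, \citet{Ziegel} introduced a turning bands operator, and \citet{BzC16,BzC17} introduced walks of step one and two. \citet{BS} considered $\S^d\times\R$, and \citet{LPP} treated $\S^d\times\R^k$, using the characterization of \citet{BP}. Recently \citet{Ge} applied spherical walks to optimal differentiability in even dimensions. The parity of $d$ also decides whether every positive definite radial function on $\R^d$ of radius at most $\pi$ remains valid on $\S^d$ \citep{FG,HZ}. All these papers concern particular operators. We know of no earlier classification of reversible walks, even on the sphere alone.

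Our proofs lead to weighted composition operators on Paley--Wiener spaces. When the symbol is defined on a continuum, such operators are known in several settings to have affine symbols \citep{CCG,MJM,Lebedev,HHT}. Here the symbol is given on a set that is discrete in one direction. In this respect the closest analogue we know is finite dimensional: a generalized Reed--Solomon code determines its evaluation points up to a M\"obius map, apart from degenerate cases \citep{Dur,SS}. This suggested Lemma \ref{l-one} below.

\subsection{The Problem, and Our Contribution}
We consider members of $\cP(\S^d\times\R^k)$ that vanish beyond a geodesic distance $a<\pi$ and a Euclidean distance $b$. Walks are only assumed to be additive.

Theorem \ref{t-bij} finds all bijective walks between two such cones, for fixed ranges and prescribed smoothness. Euclidean dimension can be exchanged for smoothness, but the dimension of the sphere cannot change. So the asymmetry in b) cannot be removed.

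The other two theorems concern walks on smooth functions that enlarge no range. Theorem \ref{t-pure} finds those that act frequency by frequency. The nonzero ones change $d$ by an even number, which answers c) negatively in this class. Theorem \ref{t-left} finds those that can be undone by another walk. The only spherical operators that occur are the iterates of turning bands.

Section 2 fixes the notation and Section 3 describes the operators. The results are stated in Section 4 and proved in Appendix A.

\section{Notations and Background}
For positive integers $d,k$, let $\cP(\S^d\times\R^k)$ be the cone of continuous $\varphi:[-1,1]\times[0,\infty)\to\R$ for which $\varphi(\langle\xi,\xi'\rangle,\|y-y'\|)$ is a positive definite kernel on $\S^d\times\R^k$. Put
$$
\lambda=\frac{d-1}2,\qquad \Lambda_d=\{\lambda,\lambda+1,\lambda+2,\dots\},\qquad X_d=\Lambda_d\times[0,\infty).
$$
Let $R^d_n$ be the Gegenbauer polynomial of degree $n$ and index $\lambda$ with $R_n^d(1)=1$, which is the Chebyshev polynomial if $d=1$. Let $\Omega_k(\|y\|)$ be the characteristic function of the uniform distribution on the unit sphere of $\R^k$. By Theorem 3.3 of \citet{BP}, $\varphi\in\cP(\S^d\times\R^k)$ if and only if
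\begin{equation}\label{e-BP}
\varphi(x,t)=\sum_{n\ge0}f_n(t)R^d_n(x),\qquad \sum_{n\ge0}f_n(0)<\infty,
\end{equation}
where each $f_n(\|\cdot\|)$ is continuous and positive definite on $\R^k$.

Let $0<a<\pi$ and $0<b<\infty$. We say that $\varphi$ has \emph{range} $(a,b)$ if $\varphi(\cos\theta,t)=0$ whenever $\theta\ge a$ or $t\ge b$. The pair need not be minimal. A function has \emph{bounded range} if it has range $(a,b)$ for some such pair. For continuous $\varphi$ of bounded range, define its transform on $X_d$ by
\begin{equation}\label{e-hat}
\widehat\varphi(n+\lambda,r)=c_{d,k}\int_0^\infty\!\!\int_0^\pi\varphi(\cos\theta,t)R^d_n(\cos\theta)\Omega_k(rt)\sin^{d-1}\!\theta\;t^{k-1}\,d\theta\,dt ,
\end{equation}
where $c_{d,k}>0$ is fixed by \eqref{e-abel} below. By \eqref{e-BP}, Bochner's theorem and Schoenberg's theorem on $\S^d$,
\begin{equation}\label{e-pos}
\varphi\in\cP(\S^d\times\R^k)\iff\widehat\varphi\ge0\text{ on }X_d .
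\end{equation}
In that case the functions in \eqref{e-BP} are
\begin{equation}\label{e-inv}
f_n(t)=w_n\int_0^\infty\widehat\varphi(n+\lambda,r)\Omega_k(rt)r^{k-1}dr,\qquad w_n\asymp(1+n)^{d-1}.
\end{equation}

We measure smoothness by spectral moments. For $p,q\in[0,\infty]$ put $\alpha=d-1+2p$, $\beta=k-1+2q$ and
$$
\|F\|_{\alpha,\beta}=\sum_{\nu\in\Lambda_d}(1+\nu)^\alpha\int_0^\infty|F(\nu,r)|(1+r)^\beta dr .
$$
Throughout, finiteness with an infinite exponent means finiteness for every finite value of that exponent. Define
$$
\cP^{p,q}_{a,b}(\S^d\times\R^k)=\{\varphi\in\cP(\S^d\times\R^k):\ \varphi\text{ has range }(a,b),\ \|\widehat\varphi\|_{\alpha,\beta}<\infty\}.
$$
For $p=q=0$ the moment condition is automatic: use \eqref{e-inv} for $r\ge1$, and $w_n\widehat\varphi(n+\lambda,r)\le C\sup|f_n|=Cf_n(0)$ for $r\le1$.

Call $\varphi$ \emph{smooth} if it is a $C^\infty$ function of $(x,t^2)$. By Whitney's theorem on even functions, a function of bounded range is smooth if and only if $\varphi(\cos\theta,|t|)$ is $C^\infty$ on $\R^2$. Smooth functions have rapidly decreasing transforms, and rapid decrease allows us to differentiate \eqref{e-BP} and \eqref{e-inv}. So $p=q=\infty$ gives exactly the smooth members. We write $\cP^\infty_c(\S^d\times\R^k)$ for the cone of all smooth members of bounded range.

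\subsection{Some Useful Facts}
Let $\cB_a$ be the space of Fourier transforms of real even distributions supported in $[-a,a]$, and let $\cS_a$ be the subspace coming from $C^\infty$ functions. Define $\cB_{a,b}$ and $\cS_{a,b}$ in the same way from $[-a,a]\times[-b,b]$, with evenness in each variable. Let $\cS$ be the union of the $\cS_{a,b}$ with $a<\pi$ and $b<\infty$. The spaces $\cS_a$ and $\cS_{a,b}$ are Fr\'echet spaces for the norms $\sup(1+|z|)^N|F(z)|$, taken over real $z$.

\begin{enumerate}[(F1)]
\item By the Paley--Wiener--Schwartz theorem, $\cB_a$ consists of the even entire functions, real on $\R$, with $|f(z)|\le C_N(1+|z|)^Ne^{a|\operatorname{Im}z|}$ for some $N\in\Z$. For $\cS_a$ this is required for all $N\in\Z$. Both spaces are stable under multiplication by even real polynomials, and under division by $z^2-y^2$ when $y$ is real and $f(y)=0$. The analogous statements hold in two variables.
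\item By Carlson's theorem, if $a<\pi$ and $f\in\cB_a$ vanishes at all but finitely many points of $\Lambda_d$, then $f=0$. So for $a<\pi$ we may identify elements of $\cB_{a,b}$ with their restrictions to $X_d$.
\item For $f\in\cB_b$ and $0\le\beta<\infty$,
$$\sum_{j\ge0}(1+j)^\beta\max_{[j,j+1]}|f|\le C_{b,\beta}\int_0^\infty|f(r)|(1+r)^\beta dr.$$
This follows from $f=f*\Psi$, where $\Psi$ is a Schwartz function whose Fourier transform equals $1$ near $[-b,b]$.
\end{enumerate}

We fix $\Phi\in\cS_1$ with $\Phi>0$ on $\R$ and $\Phi(0)=1$. It can be obtained by convolving a Gaussian with the square of a nonzero element of $\cS_{1/2}$. For $\eps>0$ and $y\ge0$ put
$$
\Phi_\eps(z)=\Phi(\eps z),\quad \Phi^y_\eps(z)=\Phi_\eps(z-y)+\Phi_\eps(z+y),\quad F_\eps(\nu,r)=\Phi_\eps(\nu)\Phi_\eps(r).
$$
Then $\Phi_\eps,\Phi_\eps^y\in\cS_\eps$ and $F_\eps\in\cS_{\eps,\eps}$, and $F_\eps\to1$ pointwise on $\mathbb C^2$ as $\eps\to0$.

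\section{Mont\'ee, Descente and Turning Bands Operators}
For $\gamma>0$ and continuous $\varphi$ of bounded range, let
\begin{align*}
J_1^\gamma\varphi(x,t)&=\frac1{\Gamma(\gamma)}\int_{-1}^x(x-u)^{\gamma-1}\varphi(u,t)\,du,\\
J_2^\gamma\varphi(x,t)&=\frac1{\Gamma(\gamma)}\int_t^\infty\Big(\frac{v^2-t^2}2\Big)^{\gamma-1}\varphi(x,v)\,v\,dv ,
\end{align*}
and let $J_i^0$ be the identity. These are commuting semigroups of injective operators that preserve ranges. We write $J_i^{-\gamma}$ for the inverse of $J_i^\gamma$ on its image. On smooth functions of range $(a,b)$ all of them are bijective, with $J_1^{-1}=\partial_x$ and $J_2^{-1}=-t^{-1}\partial_t$.

The operator $J_2^\gamma$ is Matheron's fractional Mont\'ee. The operators $I_1,D_1,I_2,D_2,I_3$ of \citet{LPP} are, up to normalization, $J_1^1,J_1^{-1},J_2^1,J_2^{-1},J_1^1J_2^1$.

For $d,k\ge2$, the Dirichlet--Mehler and Poisson integrals read
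\begin{align*}
R_n^d(\cos\theta)&=c_d\,(\sin\theta)^{1-2\lambda}\int_0^\theta(\cos s-\cos\theta)^{\lambda-1}\cos((n+\lambda)s)\,ds,\\
\Omega_k(rt)&=c'_k\,t^{2-k}\int_0^t(t^2-y^2)^{(k-3)/2}\cos(ry)\,dy,
\end{align*}
with positive constants. In dimension one these functions are already cosines. Inserting this in \eqref{e-hat} and choosing $c_{d,k}$ suitably, we get
\begin{equation}\label{e-abel}
\widehat\varphi(\nu,r)=\int_0^\infty\!\!\int_0^\pi\big(J_1^{(d-1)/2}J_2^{(k-1)/2}\varphi\big)(\cos s,y)\cos(\nu s)\cos(ry)\,ds\,dy .
\end{equation}
This factorization is classical in each variable \citep{Koornwinder,SW}. It extends $\widehat\varphi$ to an element of $\cB_{a,b}$ when $\varphi$ has range $(a,b)$.

By \eqref{e-abel}, the transform of $J_1^{(d-d')/2}J_2^{(k-k')/2}\varphi$ in dimensions $(d',k')$ is the same entire function as the transform of $\varphi$ in dimensions $(d,k)$. Only the set in \eqref{e-pos} changes. It does not depend on $k$, whereas $X_{d-2\kappa}$ has $\kappa$ more half-lines than $X_d$. These correspond to the $\kappa$ coefficients that are modified in the quasi Mont\'ee of order $\kappa$.

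For $d\ge3$, the turning bands operator of \citet{Ziegel} is, up to the factor $d-2$,
$$
\Theta_d\varphi=(d-2)x\varphi-(1-x^2)\partial_x\varphi .
$$
It equals $-\Delta J_1^1$, where $\Delta=(1-x^2)\partial_x^2-(d-2)x\partial_x$ is the zonal Laplacian of $\S^{d-2}$. Since $-\Delta R_n^{d-2}=n(n+d-3)R_n^{d-2}$, for smooth $\varphi$ of bounded range we have
\begin{equation}\label{e-tb}
\widehat{\Theta_d\varphi}(\nu,r)=\big(\nu^2-(\lambda-1)^2\big)\widehat\varphi(\nu,r),
\end{equation}
where the left side is taken in dimensions $(d-2,k)$. Finally, the transform of $\varphi(x,\rho t)$ is $\rho^{-k}\widehat\varphi(\nu,r/\rho)$.

\subsection{Walks on Generalized Spaces}
A \emph{walk} is a map $T$ between two of the cones of Section 2 such that $T(\varphi+\psi)=T\varphi+T\psi$. Primed symbols refer to the target, and $\widehat{T\varphi}$ is always taken in the dimensions $(d',k')$. A walk is \emph{reversible} if it is bijective, and its inverse is then a walk.

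A walk $T:\cP_c^\infty(\S^d\times\R^k)\to\cP_c^\infty(\S^{d'}\times\R^{k'})$ is \emph{confined} if, for all $a<\pi$ and $b$, it maps functions of range $(a,b)$ to functions of range $(a,b)$. It is \emph{pure} if it acts frequency by frequency: for each $z\in X_{d'}$ there are $m(z)\ge0$ and $\sigma(z)\in X_d$ such that
$$
\widehat{T\varphi}(z)=m(z)\,\widehat\varphi(\sigma(z))\qquad\text{for all }\varphi .
$$
No regularity of $m$ or $\sigma$ is assumed. The walks $J_1^{-1}$, $J_2^{(k-k')/2}$ and $\Theta_d$ are confined and pure.

\section{Reversibility within the Class $\cP(\S^d\times\R^k)$}
In this section $d,k,d',k'$ are arbitrary positive integers. The theorems are proved in Appendix A.

\subsection{Reversible Walks}
The first result concerns a single pair of ranges on each side.

\begin{thm}\label{t-bij}
Let $a,a'\in(0,\pi)$, $b,b'\in(0,\infty)$ and $p,q,p',q'\in[0,\infty]$. A reversible walk
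$$T:\cP^{p,q}_{a,b}(\S^d\times\R^k)\to\cP^{p',q'}_{a',b'}(\S^{d'}\times\R^{k'})$$
exists if and only if
$$
d=d',\qquad a=a',\qquad p=p',\qquad k+2q=k'+2q' .
$$
In that case the reversible walks are exactly the maps
$$
T\varphi(x,t)=C\,\big(J_2^{(k-k')/2}\varphi\big)(x,\,bt/b'),\qquad C>0 .
$$
\end{thm}

The two ends of the smoothness scale give the following.

\begin{cor}
Up to additive bijection, the cone of all members of $\cP(\S^d\times\R^k)$ of range $(a,b)$, with $a<\pi$, is classified by $(d,k,a)$. The cone of its smooth members is classified by $(d,a)$.
\end{cor}

\begin{rem}
For $k\ge3$ the Euclidean Mont\'ee maps $\cP^{p,q}_{a,b}(\S^d\times\R^k)$ bijectively onto $\cP^{p,q+1}_{a,b}(\S^d\times\R^{k-2})$. No additive modification of the spherical Mont\'ee has the corresponding property, even if it changes every coefficient and both ranges. The obstruction comes from the support. Without it, replacing $R_n^d$ by $R_n^{d'}$ in \eqref{e-BP} is an additive bijection of $\cP(\S^d\times\R^k)$ onto $\cP(\S^{d'}\times\R^k)$.
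\end{rem}

\subsection{Pure Walks}

\begin{thm}\label{t-pure}
A nonzero pure confined walk $T:\cP_c^\infty(\S^d\times\R^k)\to\cP_c^\infty(\S^{d'}\times\R^{k'})$ exists if and only if $d-d'$ is even. In that case these walks are exactly the maps given by
\begin{equation}\label{e-pure}
\widehat{T\varphi}(\nu,r)=m(\nu,r)\;\widehat\varphi\big(\nu,\sqrt{cr^2+c_0}\big),
\end{equation}
where $0<c\le1$, $c_0\ge0$, and $m$ is a nonzero polynomial in $\nu^2$ and $r^2$ that is nonnegative on $X_{d'}$ and vanishes on $X_{d'}\setminus X_d$.
\end{thm}

\begin{rem}
The factor $m$ acts as a polynomial in the Laplacians of $\S^{d'}$ and $\R^{k'}$. Apart from it, the spherical part of \eqref{e-pure} is an integer power of the Mont\'ee or the Descente. Purity cannot be omitted, since the inclusion of $\cP_c^\infty(\S^{d+1}\times\R^k)$ in $\cP_c^\infty(\S^{d}\times\R^k)$ is confined.
\end{rem}

\subsection{Walks with a Left Inverse}
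A walk may be undone without being onto. In the next result purity is not assumed, and the walk back may enlarge ranges.

\begin{thm}\label{t-left}
Let $T:\cP_c^\infty(\S^d\times\R^k)\to\cP_c^\infty(\S^{d'}\times\R^{k'})$ be a confined walk. The following are equivalent.
\begin{enumerate}[(i)]
\item There is a walk $\widetilde T:\cP_c^\infty(\S^{d'}\times\R^{k'})\to\cP_c^\infty(\S^d\times\R^k)$ with $\widetilde TT\varphi=\varphi$ for all $\varphi$.
\item The number $d-d'$ is even and nonnegative, and for some $C>0$ and $\rho\ge1$,
$$
T\varphi(x,t)=C\,\big(\Theta_{d'+2}\Theta_{d'+4}\cdots\Theta_d\,J_2^{(k-k')/2}\varphi\big)(x,\rho t).
$$
The product of the $\Theta$'s is empty when $d=d'$.
\end{enumerate}
\end{thm}

In particular, a confined walk that raises the dimension of the sphere, or lowers it by an odd number, cannot be undone in the sense of (i).

\begin{rem}
The proofs apply to $\S^d$ alone after deleting the variables $t$ and $r$. The three theorems then hold with every reference to the Euclidean factor removed.
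\end{rem}

\appendix
\section*{Appendix A}
\setcounter{section}{1}\setcounter{thm}{0}\setcounter{equation}{0}

We first transfer the problem to spaces of entire functions. Let
$$E=\{F\in\cB_{a,b}:\|F\|_{\alpha,\beta}<\infty\}.$$
For a space $V$ of functions on $X_d$, let $V_+$ be the cone of its nonnegative elements. We write $\delta_z$ for evaluation at $z$.

\begin{lem}\label{l-model}
The transform maps the smooth functions of range $(a,b)$ bijectively onto $\cS_{a,b}$. It maps $\cP^{p,q}_{a,b}(\S^d\times\R^k)$ bijectively onto $E_+$.
\end{lem}
\begin{proof}
The first claim follows from \eqref{e-abel}, Whitney's theorem and the bijectivity of the $J_i^\gamma$. In the second, only surjectivity remains to be shown.

Let $F\in E_+$ and $0<\eps<\pi-a$. Then $FF_\eps\in\cS_{a+\eps,b+\eps}$, so $FF_\eps=\widehat{\varphi_\eps}$ for some $\varphi_\eps\in\cP(\S^d\times\R^k)$ of range $(a+\eps,b+\eps)$. By \eqref{e-BP}, \eqref{e-inv} and dominated convergence, $\varphi_\eps$ converges uniformly as $\eps\to0$. The limit is positive definite, has range $(a,b)$ and has transform $F$.
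\end{proof}

The next proof uses the standard argument for Choquet's adapted spaces \citep[Chapter 2]{BCR}.

\begin{lem}\label{l-dual}
Let $V$ be $E$, $\cS_{a,b}$ or $\cS$, regarded as a space of functions on $X_d$.
\begin{enumerate}[(i)]
\item $V=V_+-V_+$.
\item Every linear functional on $V$ that is nonnegative on $V_+$ is integration against some positive Radon measure on $X_d$.
\item For each $z\in X_d$ there is $F^z\in V_+$ whose only zero in $X_d$ is $z$. A positive functional that vanishes at $F^z$ is a multiple of $\delta_z$.
\item The extreme rays of the cone of positive functionals are exactly the rays through the $\delta_z$, $z\in X_d$, and these rays are distinct.
\end{enumerate}
\end{lem}
\begin{proof}
For $\cS_{a,b}$ and $\cS$ take $\alpha=\beta=\infty$. Choose $\eps$ with $\cS_{\eps,\eps}\subset V$. For continuous $G$ on $X_d$ let $G_{\nu j}=\max_{[j,j+1]}|G(\nu,\cdot)|$. Let $\mathcal L$ be the space of those $G$ with
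$$\sum_{\nu\in\Lambda_d}\sum_{j\ge0}(1+\nu)^\alpha(1+j)^\beta G_{\nu j}<\infty.$$
By (F3), $V\subset\mathcal L$. For $G\in\mathcal L$ the function $\sum_{\nu,j}G_{\nu j}\,\Phi_\eps^\nu\otimes\Phi_\eps^j$ belongs to $V_+$. Indeed, the series converges uniformly on $\R^2$, so its sum lies in $\cB_{\eps,\eps}$, and $\|\Phi_\eps^\nu\otimes\Phi_\eps^j\|_{\alpha,\beta}\le C(1+\nu)^\alpha(1+j)^\beta$ for finite exponents. If both exponents are infinite, the series converges in $\cS_{\eps,\eps}$. A constant multiple of this function dominates $|G|$, which gives (i).

Since $V$ majorizes $\mathcal L$, the extension theorem of M.~Riesz extends a positive functional $\ell$ on $V$ to a positive functional on $\mathcal L$. On compactly supported functions the extension is given by a Radon measure $M$. Let $G\in\mathcal L_+$. Membership in $\mathcal L$ is defined by countably many convergent series, so $\omega G\in\mathcal L$ for some continuous $\omega\ge1$ tending to infinity slowly enough. Take compactly supported cutoffs $\chi_j\uparrow1$ that equal $1$ on larger and larger balls. Then $0\le(1-\chi_j)G\le o(1)\,\omega G$. Hence $\ell(G)=\lim\ell(\chi_jG)=\int G\,dM$, which is (ii).

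For $z=(\nu_0,r_0)$ take $F^z=\big((\nu^2-\nu_0^2)^2+(r^2-r_0^2)^2\big)F_\eps$. Then (iii) follows from (ii). It implies that the $\delta_z$ span distinct extreme rays.

Conversely, let $\ell\ne0$ be extreme, with measure $M$, and let $z$ be in the support of $M$. For each bounded neighbourhood $O$ of $z$, extremality makes $F\mapsto M(O)^{-1}\int_OF\,dM$ a multiple of $\ell$. Shrinking $O$ shows that $\delta_z$ is a multiple of $\ell$.
\end{proof}

From now on we let walks act on transforms. For $F\ge0$ and $z\in X_{d'}$, the function $s\mapsto T(sF)(z)$ is additive and nonnegative on $[0,\infty)$, hence linear. So by Lemmas \ref{l-model} and \ref{l-dual}(i), every walk extends to a positive linear map, still denoted by $T$. A confined walk becomes a map $T:\cS\to\cS$ with $T\cS_{a,b}\subset\cS_{a,b}$ for all $a<\pi$ and $b$.

\begin{lem}\label{l-mult}
Let $Z=[0,\infty)$, or let $Z=\Lambda_d$ and $a<\pi$. Let $Z_0$ be $Z$ with finitely many points removed, let $0<a'\le a$, and let $h:Z_0\to\R$. Suppose that for each $g\in\cS_a$ the function $hg$ is bounded and agrees on $Z_0$ with an element of $\cB_{a'}$. Then $h$ is an even polynomial, and $h=0$ if $a'<a$.
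\end{lem}
\begin{proof}
Apply the uniform boundedness principle to the functionals $g\mapsto h(y)g(y)$, $y\in Z_0$. It gives $|h(y)g(y)|\le C\sup_\R(1+|z|)^N|g(z)|$. Taking $g=\Phi_a^y$ shows that $h$ has polynomial growth.

If $Z=[0,\infty)$, then $h$ is continuous on $Z_0$, and we put $Z^*=\R$, $P=\infty$ and $Q=1$. If $Z=\Lambda_d$, we put $Z^*=\lambda+\Z$, $P=2\pi$ and $Q(z)=\prod(z^2-y^2)$, the product being over the finitely many $y\ge0$ in $Z^*\setminus Z_0$. In both cases $Z^*=-Z^*$. Let $h_1$ be the even function on $Z^*$ that equals $Qh$ on $Z_0$ and vanishes at the other nonnegative points. Define the even tempered distribution
$$H(s)=\int_{Z^*}h_1(z)e^{izs}\,dz,$$
with Lebesgue or counting measure.

Let $\phi$ be real, even, $C^\infty$ and supported in $[-a,a]$, with Fourier transform $g$. By hypothesis, $h_1g$ agrees almost everywhere on $Z^*$ with the Fourier transform of a distribution $u$ supported in $[-a,a]$. Fourier inversion, respectively Poisson summation, gives
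$$
H*\phi=2\pi u,\qquad\text{respectively}\qquad H*\phi=2\pi\sum_{j\in\Z}e^{2\pi ij\lambda}u(\cdot-2\pi j).
$$
So $H*\phi=0$ on the nonempty interval $(a,P-a)$.

Let $\chi$ be an even mollifier supported in $[-\eps,\eps]$, with $\eps<a$, and put $H_\eps=H*\chi$. The choice $\phi=\chi(\cdot-y)+\chi(\cdot+y)$ yields
$$
H_\eps(s-y)+H_\eps(s+y)=0,\qquad a<s<P-a,\quad|y|<a-\eps .
$$
Applying $\partial_s+\partial_y$ shows that $H_\eps$ is constant on $(\eps,P-\eps)$, and $y=0$ shows that the constant is zero. Letting $\eps\to0$, we get $H=0$ on $(0,P)$.

In the first case $H$ is therefore a finite combination of derivatives of the Dirac mass at $0$. In the second case $H(s+2\pi)=e^{2\pi i\lambda}H(s)$, so $H$ is a finite combination of derivatives of $\sum_je^{2\pi ij\lambda}\delta_{2\pi j}$. In both cases $h_1$ agrees almost everywhere with an even polynomial. This polynomial is divisible by $Q$, so $h$ is an even polynomial.

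Finally, $hg\in\cB_{a'}$ as an entire function for every $g\in\cS_a$, by analytic continuation or by (F2). Multiplication by a nonzero polynomial preserves exponential type, and $\cS_a$ contains functions of type $a$. So $h\ne0$ forces $a'=a$.
\end{proof}

For $Z$ and $a$ as in Lemma \ref{l-mult} and $\alpha\in[0,\infty]$, put
$$W(Z,a,\alpha)=\Big\{f\in\cB_a:\int_Z|f(z)|(1+z)^\alpha dz<\infty\Big\},$$
regarded as a space of functions on $Z$. It contains $\cS_a$, and its elements are bounded on $Z$, by (F3) in the case of the half-line.

\begin{lem}\label{l-one}
Let $Z=Z'=[0,\infty)$, or let $Z=\Lambda_d$, $Z'=\Lambda_{d'}$ and $a,a'<\pi$. Let $\tau:Z'\to Z$ be a homeomorphism and $m:Z'\to(0,\infty)$. Suppose that $f\mapsto m\cdot(f\circ\tau)$ maps $W=W(Z,a,\alpha)$ onto $W'=W(Z',a',\alpha')$. Then $Z=Z'$, $\alpha=\alpha'$, $m$ is constant and $\tau(z)=a'z/a$. In the second case $a=a'$.
\end{lem}
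\begin{proof}
Fix $y\in Z'$ and define
$$h(z)=\frac{z^2-y^2}{\tau(z)^2-\tau(y)^2},\qquad z\in Z'\setminus\{y\}.$$
Let $g\in\cS_{a'}$. Then $(z^2-y^2)g=m\cdot(f\circ\tau)$ for some $f\in W$, and $f(\tau(y))=0$. By (F1), $f_1=f/(z^2-\tau(y)^2)$ belongs to $W$. On $Z'\setminus\{y\}$ we have $hg=m\cdot(f_1\circ\tau)$, and the right side belongs to $W'$. So $h$ is an even polynomial, by Lemma \ref{l-mult}.

Since $\tau(z)\to\infty$ as $z\to\infty$, we have $h(z)=o(z^2)$. Thus $h$ is a positive constant, and $\tau(z)^2=Az^2+A_0$ on $Z'$ with $A>0$. In particular, $\tau$ is increasing. On the half-line this gives $\tau(0)=0$, so $A_0=0$. In the second case it gives
$$(n+\lambda)^2=A(n+\lambda')^2+A_0\qquad\text{for all }n\ge0,$$
so $A=1$, $\lambda=\lambda'$ and $A_0=0$.

In both cases $Z=Z'$, $\tau(z)=\sqrt A\,z$, and multiplication by $m$ maps $W(Z,\sqrt A\,a,\alpha)$ onto $W'$. Apply Lemma \ref{l-mult} to $m$ if $a'\le\sqrt A\,a$, and to $1/m$ otherwise. This gives $a'=\sqrt A\,a$. The lemma then applies to both functions, so $m$ and $1/m$ are polynomials and $m$ is constant.

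We are left with $W(Z,a',\alpha)=W(Z,a',\alpha')$. Suppose, say, that $\alpha<\alpha'$, and choose $y_j\in Z$ with $y_j\ge2^j$. Then $\sum_{j\ge1}j^{-2}y_j^{-\alpha}\Phi_{a'}^{y_j}$ lies in the first space and not in the second. Hence $\alpha=\alpha'$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{t-bij}}]
A reversible walk extends to a linear bijection $T:E\to E'$ with $TE_+=E'_+$. Its adjoint maps the extreme rays of one cone of positive functionals bijectively onto those of the other. By Lemma \ref{l-dual}(iv),
$$TF=m\cdot(F\circ\sigma)\qquad\text{on }X_{d'},$$
with $m>0$ and $\sigma:X_{d'}\to X_d$ a bijection.

For small $\eps$, the squares of the coordinates of $\sigma$ are $T(\nu^2F_\eps)/TF_\eps$ and $T(r^2F_\eps)/TF_\eps$. So $\sigma$ is continuous, and likewise $\sigma^{-1}$. A homeomorphism maps half-lines onto half-lines and endpoints to endpoints. Hence
$$\sigma(\nu,r)=(\tau(\nu),\tau_\nu(r)),\qquad\tau_\nu(0)=0,$$
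where $\tau:\Lambda_{d'}\to\Lambda_d$ is a bijection and each $\tau_\nu$ is a homeomorphism of $[0,\infty)$.

The functions $F(\cdot,0)$, $F\in E$, form exactly the space $W(\Lambda_d,a,\alpha)$. One inclusion is (F3), and the other follows by taking $F=f\otimes\Phi_b$. The same holds for $E'$. So Lemma \ref{l-one} gives $d=d'$, $a=a'$, $\alpha=\alpha'$ and $\tau(\nu)=\nu$, and shows that $m(\cdot,0)$ is constant.

For fixed $\nu\in\Lambda_d$, the functions $F(\nu,\cdot)$ form exactly $W([0,\infty),b,\beta)$, as one sees by taking $F=\Phi_a\otimes f$. Now Lemma \ref{l-one} gives $\beta=\beta'$ and $\tau_\nu(r)=b'r/b$, and shows that $m(\nu,\cdot)$ is constant.

This proves the four equalities, and $TF(\nu,r)$ is a fixed positive multiple of $F(\nu,b'r/b)$. Conversely, when the four equalities hold, each such map is a bijection of $E_+$ onto $E'_+$. By Lemma \ref{l-model} and \eqref{e-abel}, these are the maps in the statement.
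\end{proof}

For the other two theorems we apply a confined walk to functions whose range shrinks to zero.

\begin{lem}\label{l-limit}
\begin{enumerate}[(i)]
\item For each confined walk $T$ there is an integer $N\ge0$ such that, for every monomial $w=\nu^{2i}r^{2j}$ and $0<\eps\le1$,
$$T(wF_\eps)\in\cS_{\eps,\eps},\qquad\sup_{\R^2}|T(wF_\eps)|\le C_w\,\eps^{-N-2i-2j}.$$
\item Let $K\ge0$ be an integer, and let $G_\eps\in\cS_{2\eps,2\eps}$ satisfy $\sup_{\R^2}|G_\eps|\le C\eps^{-K}$. Let $Y\subset\R^2$ be a set on which no nonzero polynomial vanishes identically. If $G_\eps$ converges pointwise on $Y$ as $\eps\to0$, then it converges pointwise on $\R^2$ to a polynomial of degree at most $K$, even in each variable.
\end{enumerate}
\end{lem}
\begin{proof}
(i) For $z\in X_{d'}$, the functional $F\mapsto TF(z)$ is given by a measure, by Lemma \ref{l-dual}(ii). It is the pointwise limit of the integrals over bounded sets, so it is continuous on $\cS_{1,1}$ by the Banach--Steinhaus theorem. By (F2) and the closed graph theorem, $T:\cS_{1,1}\to\cS_{1,1}$ is continuous. Thus $\sup|TF|\le C\sup(1+|z|)^N|F(z)|$ for some $N$. Apply this to $wF_\eps\in\cS_{\eps,\eps}$.

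(ii) By Bernstein's inequality, the derivatives of $G_\eps$ of order $K+1$ are $O(\eps)$ on $\R^2$. So $G_\eps-P_\eps\to0$ pointwise, where $P_\eps$ is the Taylor polynomial of degree $K$ at the origin. Some finite subset of $Y$ determines the polynomials of degree at most $K$. Hence the coefficients of $P_\eps$ converge.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{t-pure}}]
Let $T\ne0$ be pure and confined, and write $\sigma=(\sigma_1,\sigma_2)$.

\smallskip\noindent{\bf Step 1: $m$, $\sigma_1^2$ and $\sigma_2^2$ are polynomials.}
On $X_{d'}$ we have $T(\nu^{2j}F_\eps)\to m\sigma_1^{2j}$. By Lemma \ref{l-limit}, $m\sigma_1^{2j}$ agrees on $X_{d'}$ with a polynomial $P_j$ of degree at most $N+2j$, even in each variable. In particular, $m=P_0$ is a nonzero polynomial.

The identity $P_1^j=m^{j-1}P_j$ holds on $X_{d'}$, hence everywhere. Comparing the multiplicities of irreducible factors and letting $j\to\infty$, we see that $m$ divides $P_1$. The quotient $U_1$ satisfies $mU_1^j=P_j$, so $j\deg U_1\le N+2j$ for all $j$ and $\deg U_1\le2$. The same argument applies to $\sigma_2$. Thus on $X^+=\{z\in X_{d'}:m(z)>0\}$,
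$$
\sigma_1^2=U_1=A\nu^2+A_1r^2+A_0,\qquad\sigma_2^2=U_2=c_1\nu^2+cr^2+c_0 .
$$
For all large $\nu\in\Lambda_{d'}$, the set $X^+$ contains all but finitely many points of $\{\nu\}\times[0,\infty)$. Since $\sigma_1$ takes countably many values, $A_1=0$. Since $U_1,U_2\ge0$ on $X^+$, we have $A,c,c_1\ge0$.

\smallskip\noindent{\bf Step 2: $c_1=0$ and $0<A,c\le1$.}
Fix $(\nu_0,r_0)\in X^+$. Let $f\in\cS_a$ and $g\in\cS_b$ be Fourier transforms of nonnegative functions whose supports are exactly $[-a,a]$ and $[-b,b]$. Then $y^{-1}\log f(iy)\to a$ and $y^{-1}\log g(iy)\to b$ as $y\to\infty$. Take $a,b$ so small that $a\sigma_1(\nu_0,r_0)$ and $b\sigma_2(\nu_0,r_0)$ are less than $\pi/2$, and that $\sqrt A\,a+\sqrt{c_1}\,b<\pi$. On $X_{d'}$,
\begin{equation}\label{e-comp}
T(f\otimes g)=m\,f(\sqrt{U_1})\,g(\sqrt{U_2}).
\end{equation}
The right side is entire, and it is nonzero at $(\nu_0,r_0)$.

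For complex $\zeta$ and real $s$, one of the two square roots of $\zeta^2+s$ satisfies
\begin{equation}\label{e-root}
\big|\sqrt{\zeta^2+s}-\zeta\big|\le|s|^{1/2}.
\end{equation}
So for $r=r_0$ the right side of \eqref{e-comp} belongs to $\cB_{a_1}$ for some $a_1<\pi$. By (F2), \eqref{e-comp} holds at $(\nu,r_0)$ for all complex $\nu$. Put $\nu=iy$ and let $y\to\infty$. The left side has type at most $a$, so
$$\sqrt A\,a+\sqrt{c_1}\,b\le a .$$
This holds for all small $a$ and $b$, so $c_1=0$ and $A\le1$.

By analytic continuation, \eqref{e-comp} also holds at $(\nu_0,r)$ for all complex $r$, and $r=iy$ gives $c\le1$. If $A$ or $c$ were zero, then $T(f\otimes g)$ would be a nonzero polynomial on the line $r=r_0$ or on the line $\nu=\nu_0$. This contradicts its rapid decrease.

\smallskip\noindent{\bf Step 3: parity.}
For all large $\nu\in\Lambda_{d'}$, the number $\mu(\nu)=\sqrt{A\nu^2+A_0}$ lies in $\Lambda_d$. The integers $\mu(\nu+1)-\mu(\nu)$ tend to $\sqrt A\in(0,1]$, so $A=1$. Then $\mu(\nu)-\nu$ lies in $\frac12\Z$ and tends to zero, so $A_0=0$. Hence $\Lambda_d$ meets $\Lambda_{d'}$, which means that $d-d'$ is even.

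Now $\sigma_1=\nu$ on $X^+$, so $m$ vanishes on $X_{d'}\setminus X_d$. Letting $r\to0$ within $X^+$ gives $c_0\ge0$. This proves \eqref{e-pure}.

\smallskip
Conversely, by (F1) and \eqref{e-root}, formula \eqref{e-pure} maps each $\cS_{a,b}$ into itself. It takes functions nonnegative on $X_d$ to functions nonnegative on $X_{d'}$, so it defines a nonzero pure confined walk. When $d-d'$ is even, an admissible $m$ is the finite, possibly empty, product
\begin{equation}\label{e-Q}
Q(\nu)=\prod_{\mu\in\Lambda_{d'}\setminus\Lambda_d}(\nu^2-\mu^2).
\end{equation}
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{t-left}}]
Assume (i). For $z\in X_{d'}$ let $\ell_z(F)=TF(z)$, and let $M_z$ be a measure on $X_d$ that represents $\ell_z$. For $\xi\in X_d$ let $\widetilde M_\xi$ be a measure on $X_{d'}$ that represents $G\mapsto\widetilde TG(\xi)$. Then
\begin{equation}\label{e-left}
F(\xi)=\int\ell_z(F)\,d\widetilde M_\xi(z),\qquad F\in\cS .
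\end{equation}

\smallskip\noindent{\bf Step 1: many of the $\ell_z$ are point evaluations.}
Take $F=F^\xi$ in \eqref{e-left}. By Lemma \ref{l-dual}(iii), $\widetilde M_\xi$ is carried by the set of $z$ for which $\ell_z$ is a nonnegative multiple of $\delta_\xi$. Taking $F=F_1$ shows that the multiple is positive for at least one point, which we call $z(\xi)$. The map $\xi\mapsto z(\xi)$ is injective. Let $Y$ be its image.

Fix $\mu\in\Lambda_d$. Some half-line of $X_{d'}$ contains uncountably many of the points $z(\mu,r)$, $r\ge0$. At these points $T(\nu^2F_1)=\mu^2TF_1$ and $TF_1>0$. By analyticity the equality holds on the whole half-line, so different values of $\mu$ give different half-lines. Thus $Y$ has infinitely many points on each of infinitely many parallel lines. No nonzero polynomial vanishes identically on such a set.

\smallskip\noindent{\bf Step 2: $T$ is pure.}
Let $w$ be $\nu^2$ or $r^2$, and put
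$$G_\eps=T(F_\eps)\,T(w^2F_\eps)-T(wF_\eps)^2 .$$
By Lemma \ref{l-limit}(i), $G_\eps\in\cS_{2\eps,2\eps}$ and $|G_\eps|\le C\eps^{-2N-4}$. It vanishes on $Y$, so $G_\eps\to0$ on $\R^2$ by Lemma \ref{l-limit}(ii). On the other hand, for every $z\in X_{d'}$,
$$
2G_\eps(z)=\iint\big(w(\xi)-w(\xi')\big)^2F_\eps(\xi)F_\eps(\xi')\,dM_z(\xi)\,dM_z(\xi').
$$
By Fatou's lemma, $w$ is constant $M_z$-almost everywhere. This holds for both choices of $w$, so $M_z$ is carried by at most one point.

\smallskip\noindent{\bf Step 3: identification of $T$.}
By Theorem \ref{t-pure}, $T$ has the form \eqref{e-pure}, with $\sigma(\nu,r)=(\nu,\sqrt{cr^2+c_0})$. By Step 1, each $\xi\in X_d$ equals $\sigma(z)$ for some $z\in X_{d'}$ with $m(z)>0$. Hence $\Lambda_d\subset\Lambda_{d'}$, $c_0=0$, and $m>0$ on $X_d$. So $d-d'$ is even and nonnegative, and $m=Qm_1$ with $Q$ as in \eqref{e-Q} and $m_1$ a polynomial in $\nu^2$ and $r^2$.

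Let $z\in X_d$. By Step 1, $\widetilde M_{\sigma(z)}$ is carried by $\{z\}\cup(X_{d'}\setminus X_d)$. Since $m$ vanishes on $X_{d'}\setminus X_d$, \eqref{e-left} shows that its mass at $z$ is $1/m(z)$. For $G\in\cS$ the function $QG$ also vanishes on $X_{d'}\setminus X_d$. Therefore
$$
m_1(\nu,r)\;\widetilde T(QG)(\nu,\sqrt c\,r)=G(\nu,r)
$$
on $X_d$, and by (F2) on $\mathbb C^2$. Taking $G=F_\eps$ and letting $\eps\to0$ shows that $m_1$ has no complex zero. So $m_1$ is a positive constant. By \eqref{e-abel} and \eqref{e-tb}, this is (ii) with $\rho=c^{-1/2}$.

\smallskip
Conversely, $J_2^{(k-k')/2}$, dilations in $t$ and positive constant factors are reversible walks between the cones $\cP_c^\infty$. It remains to undo $\Theta_d$ for $d\ge3$. Define
$$
\widetilde TG(\nu,r)=\frac{G(\nu,r)+\eta(\nu)\,G(\lambda-1,r)}{\nu^2-(\lambda-1)^2},\qquad
\eta(\nu)=\frac{(\nu^2-\lambda^2)\,\Phi(\nu)}{(2\lambda-1)\,\Phi(\lambda-1)} .
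$$
Since $\eta(\lambda-1)=-1$, the numerator vanishes for $\nu=\lambda-1$, and $\widetilde T$ maps $\cS$ into $\cS$ by (F1). Since $\eta\ge0$ on $\Lambda_d$, it takes functions nonnegative on $X_{d-2}$ to functions nonnegative on $X_d$, so it is a walk. Finally, $\widetilde TG=F$ when $G=(\nu^2-(\lambda-1)^2)F$. By \eqref{e-tb}, $\widetilde T$ is a left inverse of $\Theta_d$.
\end{proof}

\end{document}
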